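\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bbm,geometry,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title{\bf Dynamic Panel Multinomial Logit Models\\ with Time-Varying Individual Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies dynamic multinomial logit models in which each individual moves among at most $M$ unobserved taste vectors of her own. The vectors and their order are strictly exogenous but otherwise unrestricted, which allows serial correlation, endogenous prices, and violations of the independence of irrelevant alternatives. With $Q$ alternatives, moment conditions free of these effects exist in some finite panel if and only if $Q>M$. For fixed $M\geq2$ and large $Q$, about $MQ$ periods are necessary and sufficient for them to exist at all covariate values. If the covariates are continuous and all initial choices occur, the same number of periods gives point identification and $\sqrt n$-consistent estimation, for almost every parameter value and generic heterogeneity. Signed permutations of the outcomes give closed-form restrictions that need no genericity. We apply them to the model with a common switching cost, under support and overlap conditions and on a compact parameter space. If $Q\geq2M$, a finite panel identifies the presence and sign of state dependence, and the identified set shrinks exponentially in the number of periods. If $Q\geq2M^2$, then $6M^2$ periods give point identification. If $Q<2M$, the identified set need not shrink at all.
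\end{abstract}

\newpage

\section{Introduction}

A consumer may repeat a purchase because the earlier purchase changed her preferences, or because she had a taste for the product all along. Telling these explanations apart is a basic problem in the analysis of panel data \citep{heckman1981}. Fixed effects logit methods solve it by assuming that tastes never change and that all remaining shocks are independent over time and across alternatives. A taste that lasts for a while and then gives way to another violates this assumption, and it is easily mistaken for state dependence. This paper lets each individual move among at most $M$ taste vectors of her own, with no model for the vectors or for the order in which they occur. Our main contribution is to show that the common parameters can still be learned from a fixed number of periods, and that what decides this is the number of alternatives $Q$ relative to $M$.

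When tastes are constant, one can condition on sufficient statistics, as in \citet{chamberlain1980}, \citet{magnac2000} and, with matched covariates, \citet{hk2000}. One can also look for moment conditions that are free of the fixed effects \citep{bonhomme2012}. This was done for dynamic logit models by \citet{kitazawa2022}, \citet{hw2025}, \citet{dano2023} and \citet{dgkr2021}. Our starting point is \citet{dhw2026}. They obtain three-period moment conditions for the dynamic multinomial logit by permuting outcomes cyclically, and they name richer dependence and the removal of the independence of irrelevant alternatives (IIA) as open directions. Their model is the case $M=1$ here. \citet{dhw2025} allow individual effects in binary models to vary over time according to a known design. In our model the design is unknown and differs across individuals.

Two other literatures relax the same assumptions in different ways. \citet{sss2018}, \citet{kot2021}, \citet{ppsc2021} and \citet{pp2024} drop the logit distribution and IIA. They require the distribution of the errors, given the covariates and the fixed effects, to be stable over time. We keep a logit component and drop that stability, so neither approach contains the other. \citet{ks2009} and \citet{hs2012} identify dynamic models with a latent state that is permanent or Markov. We specify no law of motion, and we leave the distribution of the taste vectors in the population unrestricted.

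Several taste states arise naturally in applications. Scanner data record the purchases of a household, but usually not which member the purchase was for. A person buys differently for a weekday and for a party, and shops in stores whose assortments are not observed. In each case the state can be persistent, it makes some products closer substitutes than others, and it can be related to prices.

We prove three sets of results. First, moment conditions free of the individual effects exist in some finite panel if and only if $Q>M$ (Theorem~\ref{th:exist}). If $Q\leq M$, the data say nothing about the parameters, so the phenomenon is absent from binary choice. For fixed $M\geq2$, the number of periods needed for moment conditions at all covariate values is $MQ(1+o(1))$ as $Q\to\infty$.

Second, no further periods are needed for identification (Theorem~\ref{th:generic}). Suppose that the covariates have a density and that every initial choice occurs. Then the moment conditions identify the slopes and the whole normalized matrix of state dependence coefficients, and they yield a $\sqrt n$-consistent estimator without any matching of covariates. This holds for almost every parameter value and for generic distributions of tastes.

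Third, we determine when genericity can be dispensed with (Theorem~\ref{th:uniform}). Here we take a common switching cost and a compact parameter space, and impose support and overlap conditions on the observed variables. The identified set then shrinks to a point as $T\to\infty$, whatever the distribution of tastes, if and only if $Q\geq2M$. In that case it shrinks exponentially, and a finite number of periods identifies exactly whether state dependence is positive, negative or absent. If $Q\geq2M^2$, then $6M^2$ periods identify all parameters.

The third result rests on a simple construction. Among any $M+1$ periods, two have the same taste vector. We do not know which two. But if we sum over all permutations of the outcomes in these periods, each with its sign, then the terms cancel in pairs whichever two they are. With lagged choices the cancellation is disturbed by the effect of each outcome on later ones. That effect can be removed by matching covariates, or made exponentially small by spacing the periods. The resulting moment functions are determinants. Determinants have been used to remove constant fixed effects by \citet{ddm2023} in static binary choice and by \citet{cw2026} in network formation.

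Section~\ref{sec:model} sets out the model, and Section~\ref{sec:moments} derives the moment conditions. Section~\ref{sec:general} gives two extensions. Section~\ref{sec:ident} treats identification and estimation, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendix.

\section{Multinomial logit model with taste states}\label{sec:model}

We observe a random sample of $n$ individuals, and omit the individual index where possible. For each we see an initial choice $Y_0$, choices $Y=(Y_1,\ldots,Y_T)$ from $\{1,\ldots,Q\}$, where $Q\geq2$, and covariates $X=(X_1,\ldots,X_T)$. Here $X_t$ collects a vector $X_{tq}\in\R^K$, $K\geq1$, for each alternative $q$. Choices are generated by
\begin{equation}\label{eq:model}
Y_t=\argmax_{q}\big\{z_t(q,Y_{t-1},X,\theta)+A_{tq}+\varepsilon_{tq}\big\},\qquad
z_t(q,r,x,\theta)=\gamma_{qr}+x_{tq}'\beta ,
\end{equation}
with $\theta=(\gamma,\beta)$ and true value $\theta_0$. The taste vector $A_t\in[-\infty,\infty)^Q$ has at least one finite entry. An entry $-\infty$ means that the alternative is unavailable or is not considered. Write $A=(A_1,\ldots,A_T)$. The following assumption is maintained unless we say otherwise.

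\begin{assumption}[Taste states]\label{as:model}
(i) The path $A$ contains at most $M$ distinct vectors.
(ii) The $\varepsilon_{tq}$ are i.i.d.\ type I extreme value and independent of $(Y_0,X,A)$.
(iii) $\theta\in\Gamma\times\R^K$, where $\Gamma\neq\{0\}$ is a linear space of $Q\times Q$ matrices that is invariant under relabeling of the alternatives and contains no nonzero matrix of the form $\gamma_{qr}=a_q+b_r$.
\end{assumption}

The number $M$ is a known upper bound. Both the values of the $M$ vectors and their order may depend on $(Y_0,X)$ in any way. The composite error $A_{tq}+\varepsilon_{tq}$ can therefore be nonstationary, serially correlated, correlated across alternatives, and correlated with current prices. Part (ii) says that tastes, like covariates, do not respond to the logit shocks.

The last requirement in part (iii) is the usual normalization. One example of $\Gamma$ is the space of matrices with zero row and column sums, which leaves state dependence unrestricted. Another, for $Q\geq3$, is $\gamma_{qr}=\gamma_q\one\{q=r\}$, the specification estimated by \citet{dhw2026}. A third is the common switching cost $\gamma_{qr}=\gamma\one\{q=r\}$. We write $d=\dim\Gamma+K$.

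Let $\mathcal A$ be the set of paths $\alpha$ allowed by part (i), and put $\eta_{tq}=\exp(\alpha_{tq})$. The choice probabilities are
\begin{equation}\label{eq:pt}
p_t(q\mid r,x,\theta,\alpha)=\frac{e^{z_t(q,r,x,\theta)}\,\eta_{tq}}{L_{tr}(\eta_t)},\qquad
L_{tr}(\xi):=\sum_{s=1}^Q e^{z_t(s,r,x,\theta)}\xi_s ,
\end{equation}
and the probability of the sequence $y$ is $p(y\mid y_0,x,\theta,\alpha)=\prod_{t=1}^Tp_t(y_t\mid y_{t-1},x,\theta,\alpha)$. This is continuous in the $\eta_t$, so equalities and weak inequalities need only be checked for finite $\alpha$. The \emph{identified set} consists of all $\theta$ for which some conditional distribution of $A$ on $\mathcal A$ reproduces the distribution of $Y$ given $(Y_0,X)$.

\section{Moment conditions free of individual effects}\label{sec:moments}

\subsection{Moment condition approach}

Fix $(y_0,x,\theta)$. A function $m$ of $y$ is a \emph{valid moment function} if
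\begin{equation}\label{eq:valid}
\sum_y m(y)\,p(y\mid y_0,x,\theta,\alpha)=0\qquad\text{for all }\alpha\in\mathcal A .
\end{equation}
Equivalently, $m$ is orthogonal to the span $\mathcal U(y_0,x,\theta)\subset\R^{Q^T}$ of the vectors $p(\cdot\mid y_0,x,\theta,\alpha)$, $\alpha\in\mathcal A$. Let $\mathcal V(x,\theta)$ be the span of the vectors
\[
\tilde p(y\mid x,\theta,\alpha)=\eta_{1y_1}\prod_{t=2}^Tp_t(y_t\mid y_{t-1},x,\theta,\alpha),\qquad\alpha\in\mathcal A .
\]
This space depends on neither $y_0$ nor $x_1$, and
\begin{equation}\label{eq:factor}
\mathcal U(y_0,x,\theta)=\Lambda(y_0,x_1,\theta)\,\mathcal V(x,\theta),
\end{equation}
where $\Lambda$ multiplies coordinate $y$ by $\exp z_1(y_1,y_0,x,\theta)$. Define
\[
D_T=\max_{x,\theta}\dim\mathcal V(x,\theta),\qquad T^*=\inf\{T:D_T<Q^T\}.
\]
If $T\geq T^*$, nonzero valid moment functions exist at every $(y_0,x,\theta)$. If $T<T^*$, they exist only on a Lebesgue null set of $(x,\theta)$, because $p$ is analytic in these arguments. For $M=1$, the construction of \citet{dhw2026} shows that three periods are enough.

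When $T^*$ is finite, valid moment functions can be written down as follows. Use only the first $T^*$ outcomes, and let $D=D_{T^*}$. Choose $\alpha^1,\ldots,\alpha^D\in\mathcal A$, and let $G(y_0,x,\theta)$ be the matrix with columns $p(\cdot\mid y_0,x,\theta,\alpha^j)$. For any matrix $G$, put
\[
N[G]=\det(G'G)\,I-G\adj(G'G)\,G' .
\]
If $G$ has full column rank, $N[G]$ is a positive multiple of the projection on the orthogonal complement of its columns. Otherwise $N[G]=0$. Since $D$ independent columns must span $\mathcal U$, every component of
\begin{equation}\label{eq:exact}
m_{y_0}(y,x,\theta):=\text{column $y$ of }N[G(y_0,x,\theta)]
\end{equation}
is valid at every $(y_0,x,\theta)$. These functions are bounded, and analytic in $(x,\theta)$.

\subsection{Existence and the number of periods}

\begin{theorem}\label{th:exist}
\begin{enumerate}
\item[(i)] If $Q\leq M$, then for every $T$ and every $(y_0,x,\theta)$ the only valid moment function is zero, and the identified set is the whole parameter space.
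\item[(ii)] $D_T\leq M^T\,[e(1+T/M)]^{M(Q-1)}$. In particular, $T^*<\infty$ if $Q>M$.
\item[(iii)] If $M\geq2$, then $T^*\geq M(Q-1)+2$.
\end{enumerate}
Consequently, for $M\geq2$ we have $T^*\leq7MQ$ whenever $Q\geq M^2$, and $T^*/(MQ)\to1$ as $Q\to\infty$ with $M$ fixed.
\end{theorem}

Part (ii) applies the polynomial expansion of \citet{dgkr2021} and \citet{dhw2026} to each possible order of the states. The unknown taste vectors contribute only a polynomial factor in $T$. What matters is that there are $M^T$ orders and $Q^T$ outcome sequences.

\medskip
\begin{proof}[Proof of Theorem~\ref{th:exist}]
(i) Let the $q$th taste vector make only alternative $q$ available. Paths of these $Q$ vectors generate every point mass on $\{1,\ldots,Q\}^T$, whatever $\theta$ is.

(ii) Fix an order $c\in\{1,\ldots,M\}^T$, so that $\eta_t=\xi^{c_t}$ for vectors $\xi^1,\ldots,\xi^M$. Multiplying $p(y\mid y_0,x,\theta,\alpha)$ by $\prod_t\prod_rL_{tr}(\xi^{c_t})$, which does not depend on $y$, gives
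\begin{equation}\label{eq:poly}
\prod_{t=1}^T\Big[e^{z_t(y_t,y_{t-1},x,\theta)}\,\xi^{c_t}_{y_t}\prod_{r\neq y_{t-1}}L_{tr}(\xi^{c_t})\Big].
\end{equation}
If state $k$ occurs $T_k$ times, this polynomial is homogeneous of degree $QT_k$ in $\xi^k$. The number of monomials of that degree is
\[
\prod_{j=1}^{Q-1}\Big(1+\frac{QT_k}{j}\Big)\leq\frac{Q^{Q-1}}{(Q-1)!}\,(1+T_k)^{Q-1}\leq[e(1+T_k)]^{Q-1}.
\]
The probability vectors with order $c$ lie in the span of the coefficient vectors of \eqref{eq:poly}. By the arithmetic--geometric mean inequality there are at most $[e(1+T/M)]^{M(Q-1)}$ of these. Summing over $c$ proves (ii).

Part (iii) is proved in Appendix~\ref{app:lower}. For the last claims, (ii) gives $T\geq T^*$ whenever
\[
T\log(Q/M)>M(Q-1)\{1+\log(1+T/M)\}.
\]
For $Q\geq M^2\geq4$ this holds at $T=7MQ$, because $3.5\log Q>1+\log(1+7Q)$. For fixed $M$ and $\epsilon>0$, it holds at $T=\lceil(1+\epsilon)MQ\rceil$ once $Q$ is large.
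\end{proof}

\subsection{Moment construction by signed permutations}

The functions \eqref{eq:exact} involve very large matrices. We now construct simple ones. Choose periods $t_1<\cdots<t_k$, distinct alternatives $q=(q_1,\ldots,q_k)$, and any alternatives $r_1,\ldots,r_k$. We use three designs, each with its own event $E_q$.
\begin{itemize}
\item \emph{Static.} Here $\gamma=0$, and $E_q=\{y:y_{t_j}=q_j\text{ for all }j\}$.
\item \emph{Matched.} Here $t_1\geq2$, $t_k<T$ and $t_{j+1}-t_j\geq3$, and
\[E_q=\{y:(y_{t_j-1},y_{t_j},y_{t_j+1})=(r_j,q_j,1)\text{ for all }j\}.\]
\item \emph{Spaced.} Here $t_1\geq2$ and $t_{j+1}-t_j\geq l+1$ for some $l\geq1$, and
\[E_q=\{y:(y_{t_j-1},y_{t_j})=(r_j,q_j)\text{ for all }j\}.\]
\end{itemize}
In each design, define
\begin{equation}\label{eq:fq}
f_q(y,x,\theta)=\one\{y\in E_q\}\exp\Big(-\sum_{j=1}^kz_{t_j}(q_j,r_j,x,\theta)\Big).
\end{equation}
For $J\subset\{1,\ldots,k\}$, let $\mathfrak S_J$ be the group of permutations of $\{1,\ldots,k\}$ that fix every element outside $J$. Write $q\circ\sigma=(q_{\sigma(1)},\ldots,q_{\sigma(k)})$, and set
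\begin{equation}\label{eq:signed}
m^{J,q}(y,x,\theta)=\sum_{\sigma\in\mathfrak S_J}\sgn(\sigma)\,f_{q\circ\sigma}(y,x,\theta).
\end{equation}
Finally, let $\Delta=\max_{s,s',r,r'}(\gamma_{sr}+\gamma_{s'r'}-\gamma_{sr'}-\gamma_{s'r})$ measure the strength of state dependence.

\begin{theorem}\label{th:signed}
Let $\E$ denote expectation under $p(\cdot\mid y_0,x,\theta,\alpha)$, for any $\alpha\in\mathcal A$.
\begin{enumerate}
\item[(i)] In the static design with $|J|=M+1$, we have $\E\,m^{J,q}=0$.
\item[(ii)] In the matched design with $|J|=M^2+1$, we have $\E\,m^{J,q}=0$ if $x_{t_1+1}=\cdots=x_{t_k+1}$.
\item[(iii)] In the spaced design with $|J|=M+1$, we have, for every $x$,
\[
|\E\,m^{J,q}|\leq k\,\Delta\,\tanh(\Delta/4)^{\,l-1}\;\E|m^{J,q}| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:signed}]
Take $\alpha$ finite. By \eqref{eq:pt} and the Markov property,
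\begin{equation}\label{eq:product}
\E f_q=c\prod_{j=1}^k\eta_{t_jq_j}\,h_j(q_j),
\end{equation}
where $c>0$ does not depend on $q$. In the static design $h_j=1$. In the matched design $h_j(s)=p_{t_j+1}(1\mid s,x,\theta,\alpha)$. In the spaced design $h_j(s)=P(Y_{t_{j+1}-1}=r_{j+1}\mid Y_{t_j}=s)$ for $j<k$, and $h_k=1$.

In (i), two elements of $J$ have the same $\alpha_{t_j}$. In (ii), two have the same pair $(\alpha_{t_j},\alpha_{t_j+1})$, and hence also the same $h_j$. Either way, \eqref{eq:product} is unchanged when the corresponding two entries of $q$ are exchanged. An exchange reverses the sign, so the expectations of the terms in \eqref{eq:signed} cancel in pairs.

For (iii), write $\osc h=\max\log h-\min\log h$ for a positive vector $h$. Every transition matrix $P$ of the model, with rows indexed by the previous choice, satisfies $P_{rs}P_{r's'}\leq e^\Delta P_{r's}P_{rs'}$. Summing over $s'$ shows that each column of $P$ has oscillation at most $\Delta$. By the contraction theorem of \citet{birkhoff1957}, a positive stochastic matrix with this bound on its cross ratios satisfies $\osc(Ph)\leq\tanh(\Delta/4)\osc h$ for all positive $h$. For $j<k$, the vector $h_j$ is a column of a product of at least $l$ such matrices. Hence $\osc h_j\leq\epsilon:=\Delta\tanh(\Delta/4)^{l-1}$.

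Now replace each $h_j$ in \eqref{eq:product} by its minimum. The signed sum becomes zero, as in (i). Each term $\E f_{q\circ\sigma}$ falls by at most the fraction $1-e^{-k\epsilon}\leq k\epsilon$ of its value. The events $E_{q\circ\sigma}$ are disjoint, so these terms sum to $\E|m^{J,q}|$.
\end{proof}

The factor in (iii) involves neither the tastes nor the covariates. For a common switching cost, $\Delta=2|\gamma|$. At $\gamma=0.3$, each additional period of spacing reduces the bound by a factor of more than six.

\subsubsection{Example: two taste states and three periods}

Let $M=2$, $\gamma=0$ and $Q=T=3$. Theorem~\ref{th:signed}(i) gives
\[
\E\Big[\sgn(Y_1,Y_2,Y_3)\exp\Big(-\sum_{t=1}^3X_{tY_t}'\beta_0\Big)\,\Big|\,X,A\Big]=0,
\]
where the sign is zero if a choice is repeated. Without covariates this says
\[
P(123)+P(231)+P(312)=P(132)+P(213)+P(321).
\]
With constant tastes, all six probabilities would be equal \citep{chamberlain1980}. The displayed equation survives when the choices are made by two people with different tastes who take turns in an unknown order.

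\section{Moment conditions for more general models}\label{sec:general}

\subsection{Example: static nested logit with unknown nests}\label{sec:nested}

Suppose that choices are independent over time given $X$ and individual unobservables $(\omega,\xi)$, with
\begin{equation}\label{eq:rank}
P(Y_t=q\mid X,\omega,\xi)=e^{X_{tq}'\beta}\sum_{k=1}^M\omega_{tk}\,\xi^k_q .
\end{equation}
The weights $\omega_{tk}$ may depend on $X$. Expanding the sums over $k$ writes $\E f_q$ as a linear combination of products of the form \eqref{eq:product}, each with $h_j=1$ and at most $M$ distinct vectors. So Theorem~\ref{th:signed}(i) continues to hold.

Nested and cross-nested logit models with fixed effects, at most $M$ nests and a common dissimilarity parameter have the form \eqref{eq:rank}. There, $\xi^k$ combines the fixed effects with membership of nest $k$, and $\omega_{tk}$ collects the inclusive value terms. The coefficient $\beta$ is the utility slope divided by the dissimilarity parameter. The nests may be unknown and different for every individual.

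\subsection{Example: a bounded number of changes}\label{sec:breaks}

The condition $Q>M$ reflects the freedom to switch in every period. Suppose instead that $\mathcal A$ consists of the paths that change at most $H$ times, at unknown dates and to unknown values. There are at most $T^H$ choices of dates. The proof of Theorem~\ref{th:exist}(ii) gives $D_T\leq T^H[e(1+T)]^{(H+1)(Q-1)}$. Hence $T^*<\infty$ for every $H$ and every $Q\geq2$, including the dynamic binary logit.

\section{Identification}\label{sec:ident}

The existence of moment conditions does not by itself imply that they are informative about $\theta$. We first show that they generically are, as soon as they exist. We then ask what can be guaranteed for every distribution of tastes.

\subsection{Generic identification and $\sqrt n$-consistent estimation}

\begin{assumption}[Continuous covariates]\label{as:cont}
Every value of $Y_0$ has positive probability, $X$ has a Lebesgue density, and $\E\|X\|^2<\infty$.
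\end{assumption}

The support of $X$ may be arbitrarily small, and it need not contain points at which covariates agree across periods.

We make ``generic'' precise by a finite-dimensional perturbation, in the spirit of the notion of prevalence in \citet{hsy1992}. Let $\mu(\cdot\mid y_0,x)$ be \emph{any} conditional distribution on $\mathcal A$. For each $r$, let $\mathcal X_{r0},\ldots,\mathcal X_{rd}$ be any disjoint Borel sets of covariate values that have positive probability given $Y_0=r$. For nonnegative weights $w=(w_{rkj})$, add point masses at the paths $\alpha^1,\ldots,\alpha^D$:
\begin{equation}\label{eq:muw}
\mu_w(\cdot\mid r,x)\propto\mu(\cdot\mid r,x)+\sum_{j=1}^Dw_{rkj}\,\delta_{\alpha^j}\qquad\text{for }x\in\mathcal X_{rk}.
\end{equation}
Elsewhere set $\mu_w=\mu$.

For estimation we integrate the conditional moment restriction, as in \citet{dl2004}. Let $W=(Y_0,X)$, let $\phi$ be the standard normal density of the same dimension, and with $m$ from \eqref{eq:exact} let
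\begin{equation}\label{eq:estimator}
\hat\theta\in\argmin_{\theta\in\Theta}\int\Big\|\frac1n\sum_{i=1}^nm_{Y_{i0}}(Y_i,X_i,\theta)\,\one\{W_i\leq u\}\Big\|^2\phi(u)\,du .
\end{equation}

\begin{theorem}\label{th:generic}
Let $Q>M$ and $T\geq T^*$. There are paths $\alpha^1,\ldots,\alpha^D$ and an open set $\Theta^*\subset\Gamma\times\R^K$ with Lebesgue null complement, neither depending on the distribution of the data, with the following property. Let Assumption~\ref{as:cont} hold, let $\theta_0\in\Theta^*$, and take any $\mu$ and any sets $\mathcal X_{rk}$ as above. Then for Lebesgue almost every $w$, if the data are generated by $(\theta_0,\mu_w)$:
\begin{enumerate}
\item[(i)] The identified set in $\Gamma\times\R^K$ is $\{\theta_0\}$.
\item[(ii)] If $\Theta\subset\Theta^*$ is compact and has $\theta_0$ in its interior, then $\sqrt n(\hat\theta-\theta_0)$ converges to a normal distribution with mean zero.
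\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:generic}. By \eqref{eq:factor}, changing $y_0$ or $x_1$ rescales $\mathcal U$ by a function of $y_1$. If two parameter values had the same moment conditions, $\mathcal V$ would be invariant under a nonconstant rescaling of this kind. Symmetry among the alternatives would then produce a valid moment function with only $T^*-1$ periods, which is impossible.

The bound $T\geq T^*$ cannot be lowered. If $T<T^*$, then for almost every $\theta_0$ there are a point $x^*$ and $Q^T$ paths whose probability vectors form an invertible matrix. Let $\mu$ be uniform on these paths, and let $X$ be supported close to $x^*$. For $\theta$ near $\theta_0$, solving the linear system gives positive weights on the same paths that reproduce the data. This remains true after any small perturbation of $\mu$.

\subsection{Identification for every distribution of tastes}

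We now specialize to a common switching cost, and write $\gamma$ for that scalar. Assumption~\ref{as:cont} is no longer imposed.

\begin{assumption}[Switching cost, support and overlap]\label{as:unif}
(i) $\gamma_{qr}=\gamma\one\{q=r\}$, and $\theta_0$ lies in a compact set $\Theta$ on which $|\gamma|\leq\bar\gamma$, where $\bar\gamma>0$.
(ii) For some $\bar x$ and $b>0$, the support of $X$ contains $\mathcal X=\{x:\|x_t-\bar x\|_\infty<2b\text{ for all }t\}$.
(iii) For some $\kappa>0$, almost surely on $\{X\in\mathcal X\}$,
\[
P(Y_t=y_t\text{ for all }t\in S\mid X)\geq\kappa^{|S|}\qquad\text{for all }y\text{ and all }S\subset\{1,\ldots,T\}.
\]
\end{assumption}

Parts (ii) and (iii) concern observed variables only. Part (iii) holds, for example, if all tastes lie in a fixed bounded set with conditional probability bounded away from zero. Let $\Theta_I$ be the intersection of the identified set with $\Theta$.

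\begin{theorem}\label{th:uniform}
Under Assumption~\ref{as:unif}:
\begin{enumerate}
\item[(i)] If $\gamma=0$ on $\Theta$, $Q\geq2M$ and $T\geq2M$, then $\Theta_I=\{\theta_0\}$.
\item[(ii)] If $Q\geq2M^2$ and $T\geq6M^2$, then $\Theta_I=\{\theta_0\}$.
\item[(iii)] If $Q\geq2M$, there are $C$ and $T_0$, depending only on $(M,Q,K,\Theta,\bar\gamma,\bar x,b,\kappa)$, such that for $T\geq T_0$
\[
\sup_{\theta\in\Theta_I}\|\theta-\theta_0\|\leq C\,|\gamma_0|\,\tanh(\bar\gamma/2)^{\,T/(2M-1)^2}\leq|\gamma_0|/2 .
\]
Thus the sign of $\gamma_0$ is identified, and $\Theta_I=\{\theta_0\}$ if $\gamma_0=0$.
\end{enumerate}
Conversely:
\begin{enumerate}
\item[(iv)] If $Q\leq2M-2$, let $\theta_0$ and $\theta_1$ be any two points of $\Theta$. If $Q=2M-1$, let them be any two points of $\Theta$ with $\gamma=0$. For any $(\bar x,b)$ there is a $\kappa>0$ such that, for every $T$, some data generating process with parameter $\theta_0$ satisfies Assumption~\ref{as:unif} and has $\theta_1\in\Theta_I$.
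\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. The threshold doubles because two rival explanations of the data each have $M$ taste vectors at their disposal, much as in the uniqueness condition for sparse representations of \citet{de2003}. The difficulty is that the data mix over individuals, so violations of a false moment condition could cancel in the population. The next lemma rules this out. It combines the restrictions of the two explanations linearly, in such a way that only terms of one sign remain.

For a function $F$ on the permutations $\pi$ of $\{1,\ldots,k\}$, write $\Alt_JF(\pi)=\sum_{\sigma\in\mathfrak S_J}\sgn(\sigma)F(\pi\circ\sigma)$.

\begin{lemma}\label{lem:two}
Let $k=2R$, $F\geq0$ and $a,\delta>0$, and put $\tilde F(\pi)=a\,\delta^{\#\{j:\pi(j)=j\}}F(\pi)$. Suppose that $|\Alt_JF|\leq\epsilon$ and $|\Alt_J\tilde F|\leq\epsilon$ whenever $|J|=R+1$. Then
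\[
|\delta-1|^{k-1}F(\mathrm{id})\leq C\epsilon,
\]
where $C$ depends only on $k$ and on a bound for $|\log a|+|\log\delta|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $u_j(s)=\delta^{\one\{s=j\}-\one\{s=1\}}$. Then $u_1\equiv1$ and $\tilde F(\pi)=a\delta F(\pi)\prod_ju_j(\pi(j))$. Consider
\[
S=\sum_\pi\sgn(\pi)F(\pi)\prod_{j=2}^k\big[u_j(\pi(j))-1\big].
\]
The product vanishes unless $\pi(j)\in\{1,j\}$ for all $j\geq2$. So only the identity and the transpositions $(1\,j)$ contribute, and
\[
S=(\delta-1)^{k-1}\Big[F(\mathrm{id})+\delta^{-1}\sum_{j=2}^kF\big((1\,j)\big)\Big].
\]
Hence $|S|\geq|\delta-1|^{k-1}F(\mathrm{id})$.

Expanding the product instead writes $S$ as a signed sum, over $I\subset\{2,\ldots,k\}$, of
\[
S_I=\sum_\pi\sgn(\pi)F(\pi)\prod_{j\in I}u_j(\pi(j))
=\frac1{a\delta}\sum_\pi\sgn(\pi)\tilde F(\pi)\prod_{j\notin I\cup\{1\}}u_j(\pi(j))^{-1}.
\]
If $|I|\leq R-1$, choose $J$ of size $R+1$ disjoint from $I$. The product in the first expression is unchanged when $\pi$ is replaced by $\pi\circ\sigma$ with $\sigma\in\mathfrak S_J$. We may therefore replace $F$ there by $\Alt_JF/(R+1)!$, which gives $|S_I|\leq C\epsilon$. If $|I|\geq R$, choose $J\subset I\cup\{1\}$ of size $R+1$, and apply the same argument to the second expression.
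\end{proof}

\begin{remark}\label{rem:ext}
\normalfont
Theorem~\ref{th:generic} also holds for the model of Section~\ref{sec:breaks}, for every $Q\geq2$ and with the corresponding $T^*$. Its proof uses only that $T^*<\infty$, that $\mathcal A$ is invariant under relabeling, and that deleting the first or last period maps $\mathcal A$ onto the admissible paths of length $T-1$. Theorem~\ref{th:uniform}(i) also holds for model \eqref{eq:rank}, because its proof uses only Theorem~\ref{th:signed}(i) and Assumption~\ref{as:unif}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Individual effects need not be constant over time for state dependence to be identified in a panel of fixed length. If each individual has at most $M$ strictly exogenous taste states, additional alternatives can take the place of a model for how the states evolve. Under the conditions of Section~\ref{sec:ident}, more than $M$ alternatives give generic identification at the parametric rate. With a common switching cost, $2M$ alternatives identify the sign of state dependence without any genericity requirement.

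Some questions are left open. For $2M\leq Q<2M^2$ and $\gamma_0\neq0$, we have shown that the identified set is always exponentially small, but not that it is always a point. We do not know whether the sign of the switching cost is always identified when $Q=2M-1$. Theorem~\ref{th:uniform} does not cover alternative-specific switching costs, and the rate in Theorem~\ref{th:generic} is not claimed to be uniform over distributions of tastes. Finally, the size of \eqref{eq:exact} is exponential in $T^*$. The signed permutation moments are easy to compute, and are the natural starting point for applications.

\appendix

\section{Proof of Theorem~\ref{th:exist}(iii)}\label{app:lower}

The argument examines the poles of the likelihood, a device that \citet{dano2023} uses for constant effects. Let $M\geq2$ and $T\leq M(Q-1)+1$. We exhibit $(x,\theta)$ at which every valid $m$ is zero.

\paragraph{Choice of parameters.} Suppose that two given columns of $\gamma$ differed by a constant for every $\gamma\in\Gamma$. By relabeling, this would hold for all pairs of columns, contradicting Assumption~\ref{as:model}(iii). Since $\Gamma$ is not a finite union of proper subspaces, we can choose $\gamma$ with no two columns differing by a constant. Then $L_{tr}$ and $L_{tr'}$ are linearly independent forms for $r\neq r'$.

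Take $\beta\neq0$. For given $r_2,\ldots,r_T$, the coefficient vector of $\ell_t:=L_{tr_t}$ can be made any positive vector by the choice of $x_t$, separately for each $t$. By analyticity, almost every $x$ therefore has the following properties for all $r_2,\ldots,r_T$.
\begin{itemize}
\item[(a)] Any $Q$ or fewer of the forms $\ell_t$ are linearly independent.
\item[(b)] If $|S|\leq Q-1$, the span of $\{\ell_t:t\in S\}$ contains no coordinate form $\xi\mapsto\xi_q$, and no $L_{tr}$ with $t\in S$ and $r\neq r_t$.
\end{itemize}
Fix such an $x$.

\paragraph{Induction on $T$.} For $T=1$ the claim is clear from \eqref{eq:pt}. For $T\geq2$ it suffices to show that a valid $m$ does not depend on $y_T$, since it is then valid for $T-1$ periods. Fix $y^*=(y_1^*,\ldots,y^*_{T-1})$, put $r_t=y^*_{t-1}$, and define the linear form
\[
f(\xi)=\sum_qm(y^*,q)\,e^{z_T(q,r_T,x,\theta)}\xi_q .
\]
We must show that $f$ is a multiple of $\ell_T$.

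Consider an order $c$ for which every set $S_k=\{t\geq2:c_t=k\}$ has at most $Q-1$ elements. By \eqref{eq:valid}, the sum over $y$ of $m(y)$ times \eqref{eq:poly} is the zero polynomial. Restrict it to the linear space on which $\ell_t(\xi^{c_t})=0$ for all $t\geq2$. Every term with $(y_1,\ldots,y_{T-1})\neq y^*$ contains one of these factors and vanishes. On this space we are left with
\[
f(\xi^{c_T})\,\prod_{t=1}^{T-1}\xi^{c_t}_{y_t^*}\;\prod_{t=2}^T\prod_{r\neq r_t}L_{tr}(\xi^{c_t})=0 .
\]
By (b), no factor other than $f$ vanishes identically there. Hence $f$ does, which means that $f$ lies in the span of $\{\ell_t:t\in S_{c_T}\}$.

Let $s=\max\{1,\,T-1-(M-1)(Q-1)\}$, so that $s\leq Q-1$. Any $S\subset\{2,\ldots,T\}$ of size $s$ that contains $T$ can serve as $S_{c_T}$, because the remaining periods fit into the other $M-1$ states. If $s=1$ we are done. Otherwise $T-1\geq s+1$, so we can choose $S^+\subset\{2,\ldots,T\}$ of size $s+1$ containing $T$. Then $f$ lies in the span of $\{\ell_t:t\in S^+\setminus\{t'\}\}$ for every $t'\in S^+\setminus\{T\}$. By (a), the intersection of these spans consists of the multiples of $\ell_T$. \hfill\rule{0.5em}{0.5em}

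\section{Proof of Theorem~\ref{th:generic}}\label{app:generic}

In this appendix $y$ denotes the first $T^*$ outcomes, and $\mathcal U$ and $\mathcal V$ are the corresponding spaces. Note that $T^*\geq2$, since $D_1=Q$.

\subsection{Auxiliary results}

For nonempty $B\subset\{1,\ldots,Q\}$, let $\Pi_B$ be multiplication by $\one\{y_1\in B\}$, and let $\nu(B)=\max_{x,\theta}\dim\Pi_B\mathcal V(x,\theta)$. By invariance under relabeling, $\nu(B)$ depends only on $|B|$. The space $\Pi_{\{q\}}\mathcal V$ is a copy of the span of the probability vectors for $T^*-1$ periods with initial choice $q$. By the definition of $T^*$,
\begin{equation}\label{eq:dims}
\nu(\{q\})=Q^{T^*-1},\qquad\nu(\{1,\ldots,Q\})=D<Q^{T^*}.
\end{equation}

For each $B$, fix $\nu(B)$ finite paths whose vectors $\Pi_B\tilde p$ are independent at some $(x,\theta)$. The paths for $B=\{1,\ldots,Q\}$ are the $\alpha^1,\ldots,\alpha^D$ of the theorem. Let $\Phi$ be the product over $B$ of the Gram determinants of these vectors. It is an analytic function of $\gamma$ and of the indices $x_{tq}'\beta$, $t\geq2$, and it is not identically zero. Call $(x,\theta)$ \emph{regular} if $\Phi\neq0$. At a regular point every $\Pi_B\mathcal V$ has dimension $\nu(B)$, and the columns of $G$ are a basis of $\mathcal U$.

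Let $\Theta^*$ consist of all $(\gamma,\beta)$ such that $\beta\neq0$ and $\Phi(\gamma,\cdot)$ is not identically zero. This set is open and its complement is null. For $\theta\in\Theta^*$, almost every $x$ is regular.

\begin{lemma}\label{lem:rigid}
If $(x,\theta)$ is regular and multiplication by $f(y_1)$ maps $\mathcal V(x,\theta)$ into itself, then $f$ is constant.
\end{lemma}

\begin{proof}
Suppose that $f$ is not constant, and let $B$ be one of its level sets, so that $0<|B|<Q$. The indicator of $B$ is a polynomial in $f$, so $\Pi_B\mathcal V\subset\mathcal V$. Since always $\mathcal V\subset\Pi_B\mathcal V\oplus\Pi_{B^c}\mathcal V$, this invariance is equivalent to $\nu(B)+\nu(B^c)=D$. It therefore holds for every set of size $|B|$. Each singleton is an intersection of such sets, so $\mathcal V=\bigoplus_q\Pi_{\{q\}}\mathcal V$. This contradicts \eqref{eq:dims}.
\end{proof}

Write $N(r,x,\theta)=N[G(r,x,\theta)]$, and let $\partial_v$ be the derivative in $\theta$ in direction $v$, evaluated at $\theta_0$.

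\begin{lemma}\label{lem:separate}
Let $\theta_0\in\Theta^*$.
\begin{enumerate}
\item[(a)] For each $\theta\neq\theta_0$ in $\Gamma\times\R^K$ there is an $r$ such that, for almost every $x$, some column of $G(r,x,\theta_0)$ lies outside $\mathcal U(r,x,\theta)$.
\item[(b)] For each $v\neq0$ in $\Gamma\times\R^K$ there is an $r$ such that $[\partial_vN(r,x)]\,G(r,x,\theta_0)\neq0$ for almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The index $z_1$ is linear in $\theta$, and depends on $x$ only through $x_1$. Suppose that for some $v\in\Gamma\times\R^K$,
\begin{equation}\label{eq:const}
z_1(q,r,x_1,v)-z_1(q,r',\tilde x_1,v)\ \text{ does not depend on }q,
\end{equation}
for all $r,r'$ and almost all $x_1,\tilde x_1$. By continuity this holds for all $x_1,\tilde x_1$. Taking $r=r'$ shows that the slope part of $v$ is zero. Its matrix part then has the form $a_q+b_r$, so it is zero too. We show that a failure of (a) or (b) implies \eqref{eq:const} for some $v\neq0$.

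(a) Suppose that for every $r$ the inclusion $\mathcal U(r,x,\theta_0)\subset\mathcal U(r,x,\theta)$ holds on a set of regular $x$ of positive measure. Since $D$ is the largest possible dimension, the two spaces are equal there. Every minor of order $D+1$ formed from their spanning vectors vanishes on that set, and so, by analyticity, for all $x$. Each of the spaces has dimension $D$ at some $x$, and hence at almost every $x$. So they are equal for almost every $x$.

By Fubini's theorem we can fix $(x_2,\ldots,x_T)$, regular for $\theta_0$, such that equality holds for all $r$ and almost all $x_1$. With $v=\theta_0-\theta$, equation \eqref{eq:factor} gives $\mathcal V(x,\theta)=\Lambda(r,x_1,v)\mathcal V(x,\theta_0)$. The left side does not depend on $(r,x_1)$. Thus $\mathcal V(x,\theta_0)$ is invariant under $\Lambda(r',\tilde x_1,v)^{-1}\Lambda(r,x_1,v)$, and Lemma~\ref{lem:rigid} gives \eqref{eq:const}.

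(b) If the claim fails, then by analyticity $(\partial_vN)G=0$ for all $r$ and $x$. Differentiating the identity $NG=0$ gives $N\partial_vG=0$. So at regular $x$, the columns of $\partial_vG$ lie in $\mathcal U(r,x,\theta_0)$.

Write $G=\Lambda\tilde G\Omega$, where $\tilde G$ has columns $\tilde p(\cdot\mid x,\theta,\alpha^j)$ and $\Omega$ is diagonal with entries $1/L_{1r}(\eta_1^j)$. Let $Z(r,x_1)$ be multiplication by $z_1(y_1,r,x_1,v)$. Then
\[
\partial_vG=\Lambda\big(Z\tilde G+\partial_v\tilde G\big)\Omega+\Lambda\tilde G\,\partial_v\Omega ,
\]
so the columns of $Z(r,x_1)\tilde G+\partial_v\tilde G$ lie in $\mathcal V(x,\theta_0)$. The matrix $\tilde G$ does not depend on $(r,x_1)$, and its columns span this space. Hence $Z(r,x_1)-Z(r',\tilde x_1)$ maps the space into itself, and Lemma~\ref{lem:rigid} again gives \eqref{eq:const}.
\end{proof}

\begin{lemma}\label{lem:null}
Let $a_k:\R^d\to\R$ and $b_k:\R^d\to\R^D$, $k=0,\ldots,d$, be continuously differentiable. The set of $(w_0,\ldots,w_d)\in(\R^D)^{d+1}$ for which some $v\in\R^d$ satisfies
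\[
b_k(v)\neq0\quad\text{and}\quad a_k(v)+b_k(v)'w_k=0\qquad\text{for all }k
\]
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
On the open set where all $b_k(v)\neq0$, the $d+1$ equations have independent gradients in $w$. Their solutions $(v,w)$ therefore form a manifold of dimension $D(d+1)-1$. Its projection on $(\R^D)^{d+1}$ is null.
\end{proof}

\subsection{Proof details}

Let $P_0(r,x)$ be the vector of outcome probabilities under $(\theta_0,\mu)$. By \eqref{eq:muw}, for $x\in\mathcal X_{rk}$ the vector under $(\theta_0,\mu_w)$ is proportional to
\[
P_w(r,x):=P_0(r,x)+G(r,x,\theta_0)\,w_{rk}.
\]

\paragraph{Identification.} Fix $r$. Call $(w,x^0,\ldots,x^d)$, with $x^k\in\mathcal X_{rk}$, \emph{exceptional} if there is a $\theta$ such that, for every $k$, the space $\mathcal U(r,x^k,\theta)$ contains $P_w(r,x^k)$ but not all the columns of $G(r,x^k,\theta_0)$.

Fix $x^0,\ldots,x^d$, and consider an exceptional $w$ with its $\theta$. For each $k$, choose a basis of $\mathcal U(r,x^k,\theta)$ consisting of probability vectors of paths with rational entries, and collect it in a matrix $H_k(\theta)$. Some row $n_k(\theta)'$ of $N[H_k(\theta)]$ satisfies
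\[
n_k(\theta)'G(r,x^k,\theta_0)\neq0,\qquad n_k(\theta)'P_0(r,x^k)+n_k(\theta)'G(r,x^k,\theta_0)\,w_{rk}=0 .
\]
There are countably many choices of paths and rows, and for each choice $n_k$ is a smooth function of $\theta$. By Lemma~\ref{lem:null}, the exceptional $w$ form a null set.

The exceptional set is the projection of a Borel set, so it is universally measurable and Fubini's theorem applies. Thus almost every $w$ has the following property: for each $r$, almost no tuple $(x^0,\ldots,x^d)$ is exceptional. Here the $x^k$ are drawn independently from the distributions of $X$ given $Y_0=r$ and $X\in\mathcal X_{rk}$.

Fix such a $w$. Suppose that for some $\theta\neq\theta_0$,
\begin{equation}\label{eq:inU}
P(Y=\cdot\mid Y_0,X)\in\mathcal U(Y_0,X,\theta)\qquad\text{almost surely}.
\end{equation}
Take $r$ from Lemma~\ref{lem:separate}(a). Since $X$ has a density, almost every tuple is then exceptional, a contradiction. Every element of the identified set satisfies \eqref{eq:inU}, so (i) follows.

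\paragraph{Rank condition.} Repeat the argument with a direction $v$ in place of $\theta$, the rows of $\partial_vN(r,x^k)$ in place of those of $N[H_k(\theta)]$, and Lemma~\ref{lem:separate}(b) in place of (a). It shows that for almost every $w$,
\begin{equation}\label{eq:rankcond}
\E[\partial_vm_{Y_0}(Y,X,\theta_0)\mid Y_0,X]=0\ \text{ almost surely}\quad\Longrightarrow\quad v=0 .
\end{equation}

\paragraph{Asymptotic normality.} Regard the sample average in \eqref{eq:estimator} as an element $\psi_n(\theta)$ of the Hilbert space $L^2(\phi)$, and let $\psi(\theta)$ be its mean. Then $\psi(\theta)=0$ if and only if $\E[m_{Y_0}(Y,X,\theta)\mid Y_0,X]=0$ almost surely. For $\theta\in\Theta^*$ this is equivalent to \eqref{eq:inU}, so $\theta_0$ is the only zero of $\psi$ in $\Theta$. In the same way, \eqref{eq:rankcond} shows that the $d$ partial derivatives of $\psi$ at $\theta_0$ are linearly independent. Let $\Sigma$ be their Gram matrix.

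The function $m$ is a polynomial in model probabilities. So it is bounded, and its first two derivatives in $\theta$ are bounded by a multiple of $(1+\|x\|)^2$. Hence $\psi_n$ and its first derivatives converge in probability uniformly on $\Theta$, its second derivatives are uniformly $O_p(1)$, and $\psi_n(\theta_0)=O_p(n^{-1/2})$. It follows that $\hat\theta$ is consistent. Expanding the first-order condition gives
\[
\sqrt n(\hat\theta-\theta_0)=-\Sigma^{-1}\big\langle\nabla\psi(\theta_0),\sqrt n\,\psi_n(\theta_0)\big\rangle+o_p(1).
\]
The leading term is a normalized sum of bounded i.i.d.\ vectors with mean zero, which proves (ii). \hfill\rule{0.5em}{0.5em}

\section{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}

\subsection{Parts (i)--(iii)}

Let $\theta\in\Theta_I$. Below, $C$ and $c$ are positive constants that may change from line to line and depend only on the quantities listed in part (iii). We use $k=2R\leq Q$ periods and the following designs.
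\begin{itemize}
\item For (i): the static design, with $R=M$ and $t_j=j$.
\item For (ii): the matched design, with $R=M^2$ and $t_j=3j-1$.
\item For (iii): the spaced design, with $R=M$, $t_j=2+(j-1)(l+1)$ and $l=\lfloor(T-2)/(k-1)\rfloor-1$. We take $T_0$ large enough that $l\geq k-1$.
\end{itemize}

\paragraph{Choice of covariates and lagged choices.} We treat one coordinate of $\theta$ at a time. For $\gamma$, let $x^*_t=\bar x$ for all $t$, let $r_j=j$, and put $\delta=\exp(\gamma_0-\gamma)$. For the $i$th slope, start from the same constant path and, for each $j$, raise the $i$th covariate of alternative $j$ in period $t_j$ by $b$. Let all $r_j=1$, and put $\delta=\exp\{b(\beta_{0i}-\beta_i)\}$.

In both cases $x^*\in\mathcal X$, and in the matched design $x^*_{t_j+1}=\bar x$ for all $j$. Moreover, for every permutation $\pi$ of $\{1,\ldots,k\}$,
\begin{equation}\label{eq:ratio}
\exp\Big(\sum_{j=1}^kz_{t_j}(\pi(j),r_j,x^*,\theta_0-\theta)\Big)=a\,\delta^{\#\{j:\pi(j)=j\}},
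\end{equation}
where $a$ does not depend on $\pi$, because every alternative $1,\ldots,k$ is used once. Both $|\log a|$ and $|\log\delta|$ are at most $C$.

\paragraph{Passing to $x^*$.} Let $P^*$ be a limit point, as $\tau\downarrow0$, of the distribution of $Y$ given $\|X-x^*\|<\tau$. By \eqref{eq:pt}, $p$ is Lipschitz in $x$ uniformly in $\alpha$. So $P^*$ is a limit of mixtures over $(y_0,\alpha)$ of $p(\cdot\mid y_0,x^*,\theta_0,\alpha)$. Since $\theta\in\Theta_I$, the same holds with $\theta$ in place of $\theta_0$. The conclusions of Theorem~\ref{th:signed} therefore hold under $P^*$ at $x^*$ for both parameter values. In the static design this also follows directly, because \eqref{eq:signed} is valid at every $x$ and continuous in $x$.

\paragraph{Applying Lemma~\ref{lem:two}.} Regard $\pi$ as the tuple $(\pi(1),\ldots,\pi(k))$. Let $F(\pi)$ and $\tilde F(\pi)$ be the expectations under $P^*$ of $f_\pi(Y,x^*,\theta_0)$ and $f_\pi(Y,x^*,\theta)$. By \eqref{eq:fq} and \eqref{eq:ratio}, they are related as in Lemma~\ref{lem:two}. The event $E_\pi$ restricts at most $3k$ periods, so Assumption~\ref{as:unif}(iii) gives $F(\mathrm{id})\geq c$.

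In cases (i) and (ii), Theorem~\ref{th:signed} allows us to take $\epsilon=0$ in the lemma. Hence $\delta=1$ for each coordinate, and $\theta=\theta_0$.

In case (iii), let $g=\max\{|\gamma|,|\gamma_0|\}$ and $\rho=\tanh(\bar\gamma/2)$. For both parameter values $\Delta\leq2g$ and $|m^{J,\pi}|\leq C$. By Theorem~\ref{th:signed}(iii), and because $\tanh(g/2)\leq\min\{g,\rho\}$, we can take
\[
\epsilon=Cg\tanh(g/2)^{l-1}\leq Cg^{k-1}\rho^{\,l-k+1}.
\]
Lemma~\ref{lem:two} now gives $|\delta-1|\leq Cg\rho^{\,l/(k-1)}$. Since $|\log\delta|\leq C|\delta-1|$ and $l\geq T/(k-1)-4$, we obtain
\[
\|\theta-\theta_0\|\leq\epsilon_T\,g,\qquad\epsilon_T:=C\rho^{\,T/(2M-1)^2}.
\]
Choose $T_0$ so that $\epsilon_T\leq1/3$ for $T\geq T_0$. As $g\leq|\gamma_0|+\|\theta-\theta_0\|$, it follows that $\|\theta-\theta_0\|\leq\frac32\epsilon_T|\gamma_0|\leq|\gamma_0|/2$.

\subsection{Part (iv)}

Let $X$ be uniform on $\mathcal X$, and let $Y_0$ be arbitrary. If $Q\leq M$, let the choices be independent and uniform, and apply the proof of Theorem~\ref{th:exist}(i). So assume $M<Q\leq2M-1$, and put
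\[
B_0=\{1,\ldots,Q-M+1\},\qquad B_1=\{M,\ldots,Q\}.
\]
Each of these sets omits exactly $M-1$ alternatives. They are disjoint if $Q\leq2M-2$, and share only alternative $M$ if $Q=2M-1$.

Given $X$, we construct a Markov chain whose transition probabilities are bounded below by some $\kappa>0$ that does not depend on $T$, and which has two properties for each $i\in\{0,1\}$.
\begin{itemize}
\item[(a)] Given $Y_{t-1}=r$, the probabilities of the alternatives $q\in B_i$ are proportional to $\exp z_t(q,r,X,\theta_i)$.
\item[(b)] The probability of each alternative outside $B_i$ is the same for all $r\in B_i$.
\end{itemize}
If $Q\leq2M-2$, partition the alternatives into $B_0$, $B_1$ and singletons. In each period draw one cell uniformly at random, and choose within $B_i$ according to (a). Property (b) holds because, with a switching cost, the previous choice affects the probabilities within a cell only if it belongs to that cell. If $Q=2M-1$, neither index depends on $r$. Let choices be independent over time, with probabilities given by (a) on each $B_i$ and scaled to agree at alternative $M$. In both cases the lower bound $\kappa$ exists because $\mathcal X$ is bounded, and it implies Assumption~\ref{as:unif}(iii).

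It remains to show that each $\theta_i$ generates this chain. Let $\bar Y_t$ equal $Y_t$ if $Y_t\notin B_i$, and a single symbol $*$ otherwise. By (b), $\bar Y$ is itself a Markov chain. By (a), the probability of a sequence $y$ is the probability of the corresponding sequence $\bar y$ times
\[
\prod_{t:\,y_t\in B_i}\frac{\exp z_t(y_t,y_{t-1},X,\theta_i)}{\sum_{q\in B_i}\exp z_t(q,y_{t-1},X,\theta_i)} .
\]
Now draw the whole path $\bar Y$ first, given $(Y_0,X)$ and independently of the logit shocks. If $\bar Y_t=*$, let $A_t$ be zero on $B_i$ and $-\infty$ elsewhere. Otherwise let $A_t$ be zero at alternative $\bar Y_t$ and $-\infty$ elsewhere. This uses $M$ taste vectors, and model \eqref{eq:model} with parameter $\theta_i$ then has exactly the required distribution. Hence $\theta_0$ and $\theta_1$ are observationally equivalent. \hfill\rule{0.5em}{0.5em}

\end{document}
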